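# When Will You Know If Your Machine Is Better? With Many Task Categories, There May Be No Formula.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) who supervises a machine often finds out whether it was right only when she acts. With two possible machine types, de Véricourt and Gurkan (2023) show that a closed-form threshold on the prevalence determines whether this DM learns the truth. We ask how much of this characterization survives a richer prior. We keep their tasks, signals and updating rule, and sort tasks into equally likely categories that have no effect on the machine's accuracy. The DM entertains finitely many hypotheses, including the true one, about the categories in which the machine has high sensitivity or high specificity. We assume that either improvement makes the machine better than the DM, that she is cautious about deferring to it, and that the prevalence is high enough. These open conditions yield an interval of prevalences on which we give a complete answer. The prevalences at which the DM learns almost surely form an effective $G_\delta$ set, and every such subset of the interval arises from some finite list of hypotheses. Thus, the threshold can be an uncomputable number, and the DM may learn almost surely exactly when the prevalence is irrational.

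*Key words:* human in the loop; verification bias; dynamic learning; computability

## 1. Introduction

A physician who orders a biopsy discovers whether a diagnostic algorithm was right. One who does not order it usually discovers nothing. If she judges the algorithm on verified cases alone, her trust determines the evidence that she collects, and this evidence in turn determines her trust.

De Véricourt and Gurkan (2023) solve this feedback problem when the machine is of one of two types, better or worse than the DM. Whether she learns the type almost surely depends on which side of an explicit threshold the prevalence $p$ lies. It is natural to look for a similar criterion when her doubts are richer. She may suspect, for instance, that the algorithm is more sensitive for some patients and more specific for others. One might then expect several thresholds, or at least an algorithm that tells whether she learns.

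We show that neither need exist, even when her suspicions are unfounded and the machine is equally accurate everywhere. Under the conditions of Section 3, and on a sufficiently small interval of prevalences, we identify all the sets on which almost sure learning can occur. Theorem 1 shows that each is an effective $G_\delta$ set, a countable intersection of algorithmically listed open sets. Theorem 2, our main result, shows that there is no other restriction. It holds for a truly better machine and for a truly worse one, and it uses only the two sensitivities and two specificities of the original model.

The result rests on an asymmetry. When the DM defers to the machine, she verifies only its positive prescriptions. This makes the machine look sensitive and unspecific. Trust that rests on sensitivity therefore reinforces itself, whereas trust that rests on specificity undermines itself. A prior that links categories can combine these two effects into a computer that takes $p$ as its input.

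## 2. Literature Review

Our closest predecessor is de Véricourt and Gurkan (2023), whose model we extend. More broadly, a DM who neglects selection is a misspecified learner. Nyarko (1991) shows that such learners can cycle, and Fudenberg et al. (2017) characterize a continuous-time problem with two hypotheses. Esponda et al. (2021) describe action frequencies by a differential inclusion. Jehiel and Satpathy (2024) obtain cycles from learning with coarse categories. Bohren and Hauser (2021) and Frick et al. (2023) give stability criteria, and our local arguments are of the kind they use. We instead determine which learning regions are possible, and our answer limits what any general criterion can achieve.

A second stream finds computation in dynamical systems. Stability is undecidable for constrained random walks (Gamarnik 2002), and replicator dynamics can simulate Turing machines (Andrade et al. 2023). Bausch et al. (2021) and Purcell et al. (2024) construct quantum systems with an uncomputable phase diagram and an uncomputable critical point, respectively. We take from the last two papers the idea of a program that reads the model's parameter. In our problem, only the hypotheses can be designed, the evidence is noisy, and the conclusion must hold from every prior. We also obtain a matching upper bound.

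Topological conditions also describe what a suitably designed statistical test can decide (Cover 1973, Dembo and Peres 1994). Effective $G_\delta$ sets play this role in the recent preprint *Exact exceptional sets in Cover's rationality problem* (arXiv:2612.45222). There the inference rule is chosen freely, whereas ours is fixed.

Several ingredients of the construction are borrowed. The clock is an expanding best-response cycle in the spirit of Shapley (1964). Piecewise affine simulation of machines goes back to work such as Koiran et al. (1994), and Blondel et al. (2001) use programs that recover from arbitrary configurations. Computing piecewise linear functions by exhausting stocks resembles Chen et al. (2014).

## 3. Model Description

### 3.1. Tasks and Machine Types

Write $\bar x=1-x$. Tasks are independent across periods $t=1,2,\dots$. A task requires action ($\Theta_t=\mathsf A$) with probability $p$, and otherwise does not ($\Theta_t=\mathsf{NA}$). It also carries an observable category, drawn independently and uniformly from $\{1,\dots,K\}$.

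The DM sees her own signal and the machine's. Both lie in $\{+,-\}$, and they are independent given $\Theta_t$. Her signal has sensitivity $\alpha^{\mathsf H}$ and specificity $\beta^{\mathsf H}$. Fix $\alpha^{\mathsf W}<\alpha^{\mathsf B}$ and $\beta^{\mathsf W}<\beta^{\mathsf B}$. A *level* is a pair of bits $ac\in\{00,10,01,11\}$. At this level, the machine's sensitivity is $\alpha^{\mathsf B}$ if $a=1$ and $\alpha^{\mathsf W}$ otherwise. Its specificity is $\beta^{\mathsf B}$ if $c=1$ and $\beta^{\mathsf W}$ otherwise.

A *type* $\gamma$ assigns a level $a_i(\gamma)c_i(\gamma)$ to each category $i$. The true type $\Gamma$ is either $\mathsf W$, which is $00$ everywhere, or $\mathsf B$, which is $11$ everywhere. An *instance* consists of $K$ and a set $\mathcal T$ of types that contains $\Gamma$.

### 3.2. Decisions and Beliefs

The DM's prior $b_0$ has full support on $\mathcal T$. She acts if the probability of $\mathsf A$, given the category, both signals and $b_{t-1}$, exceeds a threshold $r$. She does not act if it is below $r$. At equality, she either always acts or never acts.

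If she acts, she observes $\Theta_t$. She then multiplies the weight of each type by the probability that it assigns to the machine's signal given $\Theta_t$ and the category, and normalizes. Otherwise $b_t=b_{t-1}$. She *learns* if $b_t(\Gamma)\to1$.

The six accuracies and $r$ are rational numbers in $(0,1)$. The *learning set* of an instance and a prior consists of the prevalences at which she learns almost surely under both tie rules. For a rational prior, ties can occur only at rational $p$.

### 3.3. Assumptions

Define
$$\varphi_0=p\alpha^\Gamma\log\frac{\alpha^{\mathsf B}}{\alpha^{\mathsf W}},\qquad \varphi_1=\bar\alpha^{\mathsf H}\varphi_0,\qquad \varphi_2=p\alpha^{\mathsf H}\bar\alpha^\Gamma\log\frac{\bar\alpha^{\mathsf W}}{\bar\alpha^{\mathsf B}},$$
$$\psi_0=\bar p\bar\beta^\Gamma\log\frac{\bar\beta^{\mathsf W}}{\bar\beta^{\mathsf B}},\qquad \psi_1=\beta^{\mathsf H}\psi_0,\qquad \psi_2=\bar p\bar\beta^{\mathsf H}\beta^\Gamma\log\frac{\beta^{\mathsf B}}{\beta^{\mathsf W}},$$
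and let $\varphi=\varphi_1+\varphi_2$, $\psi=\psi_1+\psi_2$ and $\lambda=\varphi/\psi$. We assume the following at some prevalence $p_0$. The DM's signal is listed first.

- **Informativeness.** For her signal, and for the machine's at every level, $\mathbb P(\mathsf A\mid+)>r>\mathbb P(\mathsf A\mid-)$.
- **Substitution.** At level $00$ the machine is worse: $\mathbb P(\mathsf A\mid+,-)>r>\mathbb P(\mathsf A\mid-,+)$. At the other three levels it is better: both inequalities are strictly reversed.
- **Caution.** If a belief gives probability at least $1/3$ to level $00$ and none to level $11$, then $\mathbb P(\mathsf A\mid+,-)>r$ or $\mathbb P(\mathsf A\mid-,+)<r$.
- **High prevalence.** $\varphi_1>\psi_1$ and $\varphi_2>\psi_2$.

The first two adapt the assumptions of de Véricourt and Gurkan (2023). The last two are additional. All four are open conditions.

**Example.** Let $\alpha^{\mathsf H}=\beta^{\mathsf H}=0.6$, $\alpha^{\mathsf W}=\beta^{\mathsf W}=0.52$, $\alpha^{\mathsf B}=\beta^{\mathsf B}=0.75$ and $r=p_0=0.75$. Informativeness is immediate. Following a machine with mean accuracies $(\alpha,\beta)$ is optimal exactly when $\alpha\ge1.5\bar\beta$ and $\beta\ge1.5\bar\alpha$. Both inequalities fail at level $00$ and hold strictly at the other levels, which gives Substitution. Together they require $\alpha+\beta\ge1.2$, whereas the beliefs in Caution give $\alpha+\beta<1.194$. Finally, $(\varphi_1,\psi_1,\varphi_2,\psi_2)$ is approximately $(0.057,0.047,0.141,0.019)$ for $\Gamma=\mathsf W$ and $(0.082,0.024,0.073,0.027)$ for $\Gamma=\mathsf B$.

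Throughout, $p$ ranges over a sufficiently small closed interval $I$ with rational endpoints and with $p_0$ in its interior. This interval depends only on the parameters above and on $\Gamma$. In particular, the four assumptions hold on $I$, so $\lambda>1$ there.

## 4. No-Bias and No-Spillover Benchmarks

Suppose first that the DM applies Bayes' rule to everything she sees, including unverified cases. The odds of any wrong type against $\Gamma$ then form a nonnegative martingale and converge. The limit is zero, because verified double positives change these odds by a fixed factor infinitely often. Hence she learns in every instance.

Suppose next that she is biased, but $\mathcal T=\{00,11\}^K$ and her prior is independent across categories. Each category is then a copy of the two-type model. By Theorems 3 and 4 of de Véricourt and Gurkan (2023), she learns almost surely exactly when $p>p^{\mathsf B}$ if $\Gamma=\mathsf B$, and exactly when $p\le p^{\mathsf W}$ if $\Gamma=\mathsf W$. Here $p^\Gamma$ solves $\varphi_0=\psi_0$.

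## 5. Main Set-up

### 5.1. The Decision Rule

In a given category, let $\iota_1=1$ if the DM would not act after $(-,+)$, and let $\iota_2=1$ if she would act after $(+,-)$. Otherwise these indicators are zero. She *defers* if both are zero and *overrides* if both are one.

**Lemma 1.** *There is $\delta>0$ such that the following hold for all $p\in I$, in every category.*

1. *The DM acts after $(+,+)$ and does not act after $(-,-)$.*
2. *She defers if level $00$ has probability at most $\delta$, and overrides if it has probability at least $1-\delta$.*
3. *She does not defer if level $00$ has probability at least $1/3-\delta$ and level $11$ has probability at most $\delta$.*

Let $X_i$ be the cumulative log-likelihood ratio of high against low sensitivity over the verified cases in category $i$. Define $Y_i$ likewise for specificity. Up to normalization,
$$\log b_t(\gamma)=\log b_0(\gamma)+\sum_i\big[a_i(\gamma)X_i+c_i(\gamma)Y_i\big].\tag{1}$$
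Given that the task is in category $i$, the mean increments of $X_i$ and $Y_i$ are
$$\varphi_0-\iota_1\varphi_1-\iota_2\varphi_2\qquad\text{and}\qquad-\psi_0+\iota_1\psi_1+\iota_2\psi_2.\tag{2}$$
This is the asymmetry described in the introduction.

### 5.2. The Possible Learning Sets

A set $\mathcal P\subseteq I$ is an *effective $G_\delta$ set* if $\mathcal P=I\cap\bigcap_{n\ge0}\mathcal P_n$, where each $\mathcal P_n\subseteq(0,1)$ is a union of open rational intervals that a single algorithm lists on input $n$.

**Theorem 1.** *Under the assumptions of Section 3, the learning set in $I$ of any instance with a rational prior is an effective $G_\delta$ set.*

**Theorem 2.** *Under the assumptions of Section 3, let $\mathcal P\subseteq I$ be any effective $G_\delta$ set. There is an instance for which the following hold under either tie rule.*

1. *If $p\in\mathcal P$, the DM learns almost surely from every prior.*
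2. *If $p\in I\setminus\mathcal P$, the following event has positive probability from every prior: $b_t(\Gamma)\to0$, and in some category her belief that the machine is better has limit inferior $0$ and limit superior $1$. For each such $p$, suitable priors make this probability arbitrarily close to one.*

The learning sets in $I$ are therefore exactly the effective $G_\delta$ sets.

In the instance behind Theorem 2, three families of wrong types take turns as the DM's favorite, for geometrically growing spells. During each spell, the evidence she collects performs a piecewise linear operation on the log-odds within the next family. These operations execute a program, which measures $p$ through the ratio $\lambda$.

While the program runs, it suppresses a further type that would otherwise lead the DM to the truth. If $p\notin\mathcal P$, some run lasts forever. If $p\in\mathcal P$, every run either stops or produces an output no larger than the sampling noise. The law of the iterated logarithm then brings the suppressed type back.

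## 6. Implications

**Corollary 1.** *Under the assumptions of Section 3, each of the following holds on $I$ for some instance, whatever the prior.*

1. *The DM learns almost surely if and only if $p>p^*$, where $p^*$ is an uncomputable number. The same is possible with $p\le p^*$.*
2. *She learns almost surely if and only if $p$ is irrational.*
3. *Deciding whether she learns almost surely at a given rational $p$ is $\Pi^0_2$-complete. That is, it is exactly as hard as deciding whether a program halts on all inputs.*

Part 1 shows that a threshold may be impossible to compute even when it is known to exist and all the parameters are rational. Part 2 rules out any description by finitely many thresholds. In part 3, the instance is fixed and the prevalence is the only input.

## 7. Conclusion

The threshold characterization of learning under verification bias does not extend to arbitrary finite priors over task categories. On the interval $I$, the only general property of the learning set is the one in Theorem 1. A computable criterion that covers our parameter range must therefore restrict the DM's hypotheses.

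Our instances use many equally likely categories and let sensitivity and specificity vary separately. They are worst cases, and the probability of failure from a given prior may be very small. We make no claim about a single category, about types restricted to the levels $00$ and $11$, or about a DM who gives partial weight to unverified cases.

## Appendix A: The Decision Rule and the Upper Bound

*Proof of Lemma 1.* By Informativeness, a positive machine signal favors $\mathsf A$ and a negative one favors $\mathsf{NA}$, at every level and hence under every mixture of levels. This gives part 1. Parts 2 and 3 follow from the strict inequalities in Substitution and Caution, by continuity and compactness. Q.E.D.

The *policy of $\gamma$* is to override where $\gamma$ has level $00$ and to defer elsewhere. The DM follows it whenever $b_t(\gamma)\ge1-\delta$. Under this policy, $\log[b_t(\gamma')/b_t(\gamma)]$ is a random walk with bounded jumps. Let $d_\gamma(\gamma')$ be its drift per $K$ periods.

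*Proof of Theorem 1.* Let $\mathcal S=\{p:d_\Gamma(\gamma)<0\text{ for all }\gamma\ne\Gamma\}$. The drifts are affine in $p$ with computable coefficients, so $\mathcal S$ is a listable union of open rational intervals.

A DM who learns eventually follows the policy of $\Gamma$. A random walk with bounded jumps and nonnegative drift almost surely does not tend to $-\infty$. Hence learning has probability zero for $p\notin\mathcal S$.

For $p\in\mathcal S$, all these walks tend to $-\infty$ and have finite maxima. The learning probability thus tends to one, uniformly, as the initial weight of $\Gamma$ tends to one. Let $f_{n,t}(p)$ be the minimum over the two tie rules of $\mathbb P(b_t(\Gamma)>1-1/n)$. It follows that the learning set is
$$I\cap\mathcal S\cap\bigcap_{n\ge1}\bigcup_t\{p:f_{n,t}(p)>1-1/n\}.$$

After any finite history, the belief is rational and independent of $p$, and the DM acts when $p$ exceeds a computable rational cutoff. The two probabilities defining $f_{n,t}$ are therefore the right- and left-continuous versions of one computable piecewise polynomial with rational data. Their minimum is lower semicontinuous. Each set in the union is thus open and has finitely many components, whose algebraic endpoints can be computed from $n$ and $t$. Q.E.D.

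## Appendix B: A Program That Tests the Prevalence

Fix $\mathcal P=I\cap\bigcap_n\mathcal P_n$. This appendix is deterministic. Norms are maximum norms unless stated otherwise.

### B.1. The Program

The function $\theta(p)=\log_2\lambda(p)$ is a computable increasing bijection from $(0,1)$ onto $\mathbb R$, and it is positive on $I$. Call a pair of integers $i\ge1$, $j\ge0$ *$n$-valid* if $[j/i,(j+4)/i]\subset\theta(\mathcal P_n)$. By compactness, validity is semi-decidable. Hence there is a primitive recursive map $(n,N)\mapsto(i,j)$ whose values are $n$-valid or $(0,0)$, and which returns each $n$-valid pair for infinitely many $N$.

The program has integer counters, including $n$ and $N$, and one real register $v$. It repeats the following pass forever.

1. Clear the work counters and compute $(i,j)$, preserving $n$ and $N$.
2. Set $v\leftarrow1$. Repeat $v\leftarrow v/\lambda$ for $i$ times, and then $v\leftarrow\min\{1,2v\}$ for $j$ times.
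3. Visit a line called the *check*, and increase $N$ by one.

Primitive recursive functions are computed by programs with bounded loops (Meyer and Ritchie 1967). We give each loop a private counter that its body does not modify. The counter instructions are then "increment" and "test for zero, decrementing if positive." By induction on the nesting of loops, the program reaches the start of a pass from any line and any counter values.

At the check of a complete pass, $v=\min\{1,2^{j-i\theta(p)}\}$. Therefore,
$$\begin{aligned}p\notin\mathcal P_n&\implies v=1\text{ or }v<1/16\text{ for every }N,\\ p\in\mathcal P_n&\implies v\in(1/4,1/2]\text{ for infinitely many }N.\end{aligned}\tag{3}$$
For the second line, take $i$ large and $j=\lfloor i\theta(p)\rfloor-1$.

Suppose the program has $L$ lines and $d$ counters. We encode its state by $z=(x_0,x_1,\dots,x_d,v,h,y)\in[0,1]^{d+4}$. Line $q$ is encoded by $x_0=q/L$, and the value $n_\nu$ of counter $\nu$ by $x_\nu=2^{-n_\nu}$. The coordinate $h$ records whether the run is alive, and $y$ is the output.

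Let $\mathcal Z$ consist of the points of the cube for which, for some line $q$:

- $|x_0-q/L|\le2/(5L)$;
- $x_\nu\notin(0.6,0.8)$ if line $q$ tests counter $\nu$;
- $v\notin(0.2,0.8)$ if line $q$ is the check.

Define $\mathcal Z'\subset\mathcal Z$ likewise, using $1/(5L)$, $(0.55,0.9)$ and $(0.1,0.9)$. Choose a continuous rational piecewise linear function $\chi$ from the cube to $[0,1]$ that equals one on $\mathcal Z'$ and zero outside $\mathcal Z$.

We now define a map $F(z,v')$, in which $v'$ stands for $v/\lambda$. On $\mathcal Z\times[0,1]$, it executes line $q$ on the coordinates $x_0,\dots,x_d,v$. It sets $x_0$ exactly to the code of the next line. An increment halves $x_\nu$. A test reports zero if $x_\nu\ge0.8$, and replaces $x_\nu$ by $\min\{1,2x_\nu\}$.

Since $\mathcal Z$ is a finite union of disjoint closed rational boxes, triangulation extends these coordinates of $F$ to continuous rational piecewise linear functions from the cube to $[0,1]$. The last two coordinates of $F$ are
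$$h\leftarrow\min\{(3h-1)^+,\chi(z)\},\qquad y\leftarrow\min\{h,x_1,\dots,x_d\}.$$
We extend $F$ to all of $\mathbb R^{d+5}$ by first projecting onto the unit cube.

**Lemma 2.** *Let points $z_l$ of the cube satisfy $\|z_{l+1}-F(z_l,v_l/\lambda)\|\le\varepsilon_l$, where $0<\varepsilon_{l+1}\le\varepsilon_l/4$. Put $C_*=1000L$.*

*(a) If $p\in\mathcal P$, then $y_l\le2C_*\varepsilon_{l-2}$ for all large $l$.*

*(b) If $p\in I\setminus\mathcal P$, there are $z^*$ and $\varepsilon^*>0$ such that $z_0=z^*$ and $\varepsilon_0\le\varepsilon^*$ imply $y_l\ge\varepsilon^*2^{-l}$ for all $l$.*

*Proof of Lemma 2.* **Step 1.** Suppose that at some step $l_0$ we have $z_{l_0}\in\mathcal Z$ and $x_\nu\ge C_*\varepsilon_{l_0}$ for all $\nu\ge1$. Start the exact program at the encoded line, with $n_\nu$ an integer nearest to $-\log_2x_\nu$. We claim that $z_l$ follows this run for as long as it stays in $\mathcal Z$.

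Initially, $2^{n_\nu}x_\nu\in[2^{-1/2},2^{1/2}]$. An exact operation leaves this product unchanged or resets it to one. A counter grows by at most one per step, so the errors change the product in total by at most
$$\sum_{l\ge l_0}2^{n_\nu(l_0)+l-l_0+1}\varepsilon_l\le4\sqrt2/C_*<0.006.$$
Thus $n_\nu=0$ implies $x_\nu>0.6$, and $n_\nu\ge1$ implies $x_\nu<0.8$. Every test made in $\mathcal Z$ takes the correct branch. The error in $x_0$ is at most $1/C_*$, so the next line is also correct. The claim follows by induction.

If a complete pass resets $v$ at step $l_1$, then $j$ is stored in a counter at that step. The error in $v$ at the check is thus at most $2^j\sum_{l\ge l_1}\varepsilon_l<0.006$.

**Step 2.** Let $p\in\mathcal P$. If $z_l\notin\mathcal Z$ at a step with $\varepsilon_l\le1/3$, then $h_{l'}\le\varepsilon_{l'-1}$ for all $l'>l$, and (a) follows.

Otherwise, $z_l\in\mathcal Z$ from some step on. If the hypothesis of Step 1 held at one of these steps, (3) would produce a check with $v\in(0.2,0.8)$, a contradiction. Hence $\min_{\nu\ge1}x_\nu<C_*\varepsilon_l$ at all these steps, and (a) follows again.

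**Step 3.** Let $p\notin\mathcal P_n$. Let $z^*$ encode the start of a pass with this $n$, all other counters zero, and $v=h=y=1$. Set $\varepsilon^*=2^{-n}/C_*$.

By Step 1 and (3), induction shows that each $2^{n_\nu}x_\nu$ stays within $0.006$ of one, that $z_l\in\mathcal Z'$, and that $h_l\ge0.999$. No counter exceeds $n+l$ at step $l$. Hence $y_{l+1}\ge0.99\cdot2^{-n-l}-\varepsilon_l$, which gives (b). Q.E.D.

### B.2. The Network

We next put $F$ in a form that beliefs can execute. A *network* is a finite set of gates. Each gate $g$ has a value $U_g$ and finitely many options $\sigma=0,1,\dots$, with linear forms
$$\ell_{g\sigma}(U)=\sum_{g'}(\lambda w_{g\sigma g'}+w'_{g\sigma g'})U_{g'}.$$
The coefficients $w,w'$ are rational, do not depend on $p$, and vanish for $\sigma=0$.

Let $\mathcal N_g=\max_\sigma\ell_{g\sigma}$. Let $M_{gg'}$ be the range (maximum minus minimum) of $w_{g\sigma g'}$ over $\sigma$, plus that of $w'_{g\sigma g'}$. Then $\mathcal N(U)\le\lambda MU$ for $U\ge0$.

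Fix rationals $\rho<\rho_1<\rho_2<1$ such that $\mu=\rho\lambda\ge\lambda^{0.9}$ on $I$. We consider vectors $U(k)\ge0$, $k\ge-3$, and numbers $e_k>0$ satisfying
$$\big\|U(k)-\max\{U(k-3),\mathcal N(U(k-1))\}\big\|\le e_k,\qquad\lambda^{0.4}\le\frac{e_{k+1}}{e_k}\le\lambda^{0.6}.\tag{4}$$

**Lemma 3.** *There is a network with an output gate $o$ such that each column of $M$ sums to at most one, $M$ has spectral radius below $\rho_1$, and the following hold.*

*(a) If $p\in\mathcal P$ and (4) holds for all large $k$, then $\limsup_kU_o(k)/e_k\le C$, where $C$ is independent of $p$ and of the sequences.*

*(b) If $p\in I\setminus\mathcal P$, there are $U^*\ge0$ and $c>0$ with the following property. If $U(k)=R\mu^kU^*$ for $k<0$, (4) holds for all $k\ge0$, and $e_0\le cR$, then $U_o(k)\ge cR\lambda^{0.7k}$ for all $k$.*

*Proof of Lemma 3.* **Step 1.** Write $F=F^+-F^-$, where each coordinate of $F^\pm$ is a maximum of finitely many rational affine forms. For instance, let each coordinate of $F^-$ be a large multiple of the sum of the absolute values of the affine forms that bound the pieces of $F$. Add the same large integer to $F^+$ and $F^-$, so that on $[-1,2]^{d+5}$ each coordinate is at least one and varies by a factor of at most $\mu^3$.

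Multiplying the constant terms by a new variable $u$ gives homogeneous maps $\hat F^\pm$. For $u>0$, their difference is $uF(\cdot/u)$. By continuity,
$$0\le\hat F^+-\hat F^-\le u\qquad\text{for all }u\ge0.\tag{5}$$

The gates are $u$, $o$, and vectors of gates $Q_j^\pm$ for $j=1,\dots,D$. We use the same symbols for their values. With $Z=Q_D^+-Q_D^-$, set
$$\mathcal N_u=\mu u,\qquad\mathcal N_{Q_1^\pm}=\mu\max\{0,\hat F^\pm(Z,Z_v/\lambda,u)\},\qquad\mathcal N_{Q_{j+1}^\pm}=\mu Q_j^\pm,\qquad\mathcal N_o=\mu\max\{0,Z_y\}.$$
The coefficients have the required form because $\mu=\rho\lambda$ and $\mu/\lambda=\rho$.

The matrix $M$ is block triangular. Its diagonal blocks are $\rho$, zero, and a cyclic block of spectral radius at most $(C'\rho^{D-1})^{1/D}$, with $C'$ independent of $D$. Choose $D$ so that this bound is below $\rho_1$ and $\lambda^{0.3D}\ge4$ on $I$.

Rescaling the gates by the positive rational vector $(\mathrm{Id}-M^\top)^{-1}\mathbf 1$ makes the column sums at most one. It preserves the spectral radius and changes only the constants in (a) and (b). We therefore prove these in the original scale.

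**Step 2.** We use the following consequence of the geometric growth of $e_k$:

(∗) If $f(k)=\max\{f(k-3),f'(k)\}+O(e_k)$ and $f'(k)\ge f'(k-3)-O(e_k)$, then $f(k)=f'(k)+O(e_k)$ for large $k$.

Indeed, $(f-f')^+$ grows by at most $O(e_k)$ from $k-3$ to $k$. The initial values affect only how large $k$ must be.

By (4), $u(k-1)\ge u(k-3)-O(e_k)$, so $u(k)=\mu u(k-1)+O(e_k)$. Since $\mu\ge\lambda^{0.9}$, it follows that $u(k)=u_\infty\mu^k+O(e_k)$ for some $u_\infty\ge0$.

A difference $\max\{a,b\}-\max\{a',b'\}$ lies between $a-a'$ and $b-b'$. By (4) and (5), the coordinates of $Q_1^+(k)-Q_1^-(k)$ are therefore eventually within $O(e_k)$ of $[0,u_\infty\mu^k]$. By (∗), $Q_{j+1}^\pm(k)=\mu Q_j^\pm(k-1)+O(e_k)$. Hence the coordinates of $Z(k)$ are also within $O(e_k)$ of that interval. If $u_\infty=0$, this gives $Z_y(k)=O(e_k)$.

If $u_\infty>0$, the coordinates of $Z(k)/u(k)$ eventually lie in $[-1,2]$. The choice of the added integer then allows us to apply (∗) to $Q_1^\pm$. Let $z(k)$ be the projection of $Z(k)/(u_\infty\mu^k)$ onto the cube. Since $F$ is Lipschitz,
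$$z(k+D)=F\big(z(k),v(k)/\lambda\big)+O\big(e_k/(u_\infty\mu^k)\big).\tag{6}$$
Along each residue class modulo $D$, the error bound falls by a factor of at least $\lambda^{0.3D}\ge4$ per step. Lemma 2(a) gives $Z_y(k)=O(e_k)$, and $u_\infty$ cancels from the constant.

In both cases, (4) now gives $U_o(k)=O(e_k)$ for large $k$. This proves (a).

**Step 3.** For (b), let $U^*$ have $u=1$, $o=1$, $Q_j^+=z^*$ and $Q_j^-=0$. Then $u_\infty=R+O(e_0)$, and the initial discrepancies in Step 2 are $O(e_0)$. For $Q_1^\pm$, this uses $F^\pm\ge1$. If $e_0/R$ is small, the estimates leading to (6) thus hold from the start.

Each residue class begins within $O(e_0/R)$ of $z^*$, and we absorb this difference into the first error in (6). Lemma 2(b) gives $Z_y(k)\ge c'R\mu^k2^{-k/D}$ for $k\ge-1$ and some $c'>0$. Since $2^{1/D}\le\lambda^{0.15}$ and $U_o(k)\ge\mu Z_y(k-1)-e_k$, part (b) follows. Q.E.D.

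## Appendix C: The Instance

The instance contains $\Gamma$, two *relay types* $\gamma_1$ and $\gamma_2$, and the *core types* $(q,\sigma)$. Here $q\in\mathbb Z_3$ is a *phase*, and $\sigma$ selects an option $\sigma_g$ for each gate $g$. All types other than $\Gamma$ are *rivals*. We write $\gamma_0$ for an arbitrary core type, and $\gamma_3=\Gamma$.

The first group of categories provides a route from $\gamma_1$ to the truth.

**Lemma 4.** *For $I$ small enough, there is a finite list of categories, called a pack, in each of which all core types share a level. Neither $I$ nor the pack depends on $\mathcal P$. The drifts generated by the pack satisfy*
$$d_{\gamma_0}(\gamma_1)=0,\qquad d_{\gamma_1}(\gamma_2)>0,\qquad d_{\gamma_2}(\gamma_3)>0$$
*on $I$, and all other $d_{\gamma_j}(\gamma_{j'})$ with $j\ne j'$ are negative. The walk with zero drift has positive variance.*

*Proof of Lemma 4.* Let $\omega(\gamma)$ be the drift of $\log[b(\gamma)/b(\Gamma)]$ when the DM defers everywhere. By (2),
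$$d_\gamma(\gamma')=\omega(\gamma')-\omega(\gamma)+\sum_{i:\ \gamma\text{ has level }00}\big[\psi c_i(\gamma')-\varphi a_i(\gamma')\big].$$
We describe a category by its levels for $(\gamma_0,\gamma_1,\gamma_2)$. We first work at $p_0$ and allow real multiplicities.

Take one category $(10,00,01)$ and one category $(01,11,01)$. The types $\gamma_0$ and $\gamma_1$ will agree in all other categories. This gives the zero drift and the positive variance for every $p$.

If $\Gamma=\mathsf W$, add one category $(10,10,00)$. If $\Gamma=\mathsf B$, add $(00,00,11)$ with multiplicity $\psi/(\varphi-\psi)$.

The four categories $(x,x,x')$ with $x,x'\in\{10,01\}$ contribute vectors to $(\omega(\gamma_0),\omega(\gamma_2))$ that lie in the four open quadrants. Nonnegative multiples of them can thus give this pair any value. Choose $(\psi/4,-\psi/4)$ for $\mathsf W$ and $(-\psi/2,-\psi/4)$ for $\mathsf B$. The drifts are then as follows.

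| $\Gamma$ | $d_{\gamma_0}$ at $\gamma_1,\gamma_2,\Gamma$ | $d_{\gamma_1}$ at $\gamma_0,\gamma_2,\Gamma$ | $d_{\gamma_2}$ at $\gamma_0,\gamma_1,\Gamma$ |
|---|---|---|---|
| $\mathsf W$ | $0,\ -\psi/2,\ -\psi/4$ | $-\varphi,\ \psi/2,\ -\psi/4$ | $\psi/2-\varphi,\ \psi/2-\varphi,\ \psi/4$ |
| $\mathsf B$ | $0,\ -3\psi/4,\ -\psi/2$ | $-\varphi,\ \psi/4,\ \psi/2-\varphi$ | $-\psi/4,\ -\psi/4,\ \psi/4$ |

It remains to check $d_\Gamma$. For $\Gamma=\mathsf B$, we have $d_\Gamma=\omega<0$. For $\Gamma=\mathsf W$, verification under the policy of $\Gamma$ depends only on the DM's signal. Then $d_\Gamma$ is minus a weighted sum of Kullback–Leibler divergences, and is negative.

Finally, approximate the multiplicities by rationals, keeping the first two equal. Clear denominators and shrink $I$. Q.E.D.

The instance has four groups of categories, with sizes governed by integers $m_0$, $m$ and $J$.

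**Clock blocks.** For each phase $q$, there are $m$ categories in which the core types of phases $q$, $q+1$ and $q+2$ have levels $00$, $01$ and $10$, respectively. The relay types have level $00$.

**Gate blocks.** Let $m_0$ be a common denominator of the network's coefficients. For each phase $q$ and gate $g$, block $(q,g)$ has $m_0$ categories, with the following levels.

- Type $(q,\sigma)$ has level $00$ if $\sigma_g\ne0$, and $01$ otherwise.
- The types of phase $q+2$ have level $01$.
- The relay types have level $10$ if $g=o$, and $00$ otherwise.
- For phase $q+1$, we reserve two sets of categories for each gate $g'$, all disjoint. Abbreviate $w_\tau=w_{g'\tau g}$ and $w'_\tau=w'_{g'\tau g}$.
  - The first set has $m_0(\max w-\min w)$ categories. Type $(q+1,\sigma)$ has level $11$ in the first $m_0(\max w-w_{\sigma_{g'}})$ of them, and $01$ in the rest.
  - The second set has $m_0(\max w'-\min w')$ categories. This type has level $11$ in the first $m_0(w'_{\sigma_{g'}}-\min w')$ of them, and $10$ in the rest.
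  - In unreserved categories, it has level $01$.

The reserved sets fit because the columns of $M$ sum to at most one.

**Tags.** There is one category in which all rivals have level $10$, and one in which they all have level $01$. For each rival, there is at least one category in which it has level $11$ and the other rivals have level $01$. We add more such categories, and their analogues with $10$ in place of $01$, until the following balance holds. Over the clock, gate and tag categories, $\sum_ia_i(\gamma)$ is the same for $\gamma_1$ and all core types, and so is $\sum_ic_i(\gamma)$.

**Packs.** There are $J$ copies of the pack.

We choose $m$ large first, and then $J$ large. In particular, the nonzero drifts in Lemma 4 keep their signs in the whole instance.

**Lemma 5.** *(a) There is a constant $c_0$ such that, from any belief, the DM reaches with positive probability a belief whose log-odds are within $c_0$ of those of any prescribed full-support belief.*

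*(b) Almost surely, either she learns or the total weight of the core types tends to one.*

*Proof of Lemma 5.* She always acts after $(+,+)$. A true positive in a rival's own tag category raises its odds against all other rivals by a fixed factor. Suitable outcomes in the first two tag categories move $\Gamma$ up or down against all rivals by fixed factors. These moves prove (a). They also raise any weight from $\eta$ to $1-\eta'$ with a probability bounded below, for fixed $\eta,\eta'>0$.

We claim that the learning probability is bounded away from zero on $\{b(\gamma_j)\ge\eta\}$, for each $\eta>0$ and $j=3,2,1$. By the preceding remark, we may assume that $b(\gamma_j)$ is as close to one as we wish. Then, with probability at least $1/2$, the walks with negative drift under the policy of $\gamma_j$ stay below $\log(\delta/(2|\mathcal T|))$ forever.

For $j=3$, the DM learns on this event. For $j<3$, the remaining walk drifts upward. The weight of $\gamma_j$ thus falls below $1-\delta$ at a finite time, at which $b(\gamma_{j+1})\ge\delta/2$. The claim follows by downward induction.

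By Lévy's zero-one law, the conditional probability of learning tends to zero on almost every path on which she does not learn. On such a path, the claim forces $b_t(\gamma_j)\to0$ for $j=1,2,3$. Q.E.D.

## Appendix D: Belief Dynamics

We measure time by $s=t/K$ and put $e(s)=\sqrt{s\log\log s}$. Constants in $O(\cdot)$ do not depend on $J$, on $p\in I$, or on the initial belief. We write $O_J(\cdot)$ when they may depend on $J$.

### D.1. Drift and Noise

For each clock or gate category $i$, let $A_i$ and $S_i$ grow in each period by
$$(\iota_1\varphi_1+\iota_2\varphi_2)/K\qquad\text{and}\qquad(\iota_1\psi_1+\iota_2\psi_2)/K,$$
respectively, according to the DM's current rule in that category. They start at zero unless stated otherwise. Summing over these categories, define the *scores*
$$\Phi_\gamma=\sum_i\big[c_i(\gamma)S_i-a_i(\gamma)A_i\big],\qquad\Phi_q=\max_\sigma\Phi_{(q,\sigma)},\qquad\Phi^*=\max_q\Phi_q.$$
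Let $\Pi=-\Phi_{\gamma_1}$, which is the sum of $A_i$ over the three output blocks. The contribution of the gate blocks to any score changes at a rate of at most $C_0$, where $C_0$ is independent of both $m$ and $J$.

Let $W$ be the random walk that the packs would contribute to $\log[b(\gamma_1)/b(\gamma_0)]$ under the policy of $\gamma_0$. It has mean zero, and its variance per unit of $s$ is proportional to $J$. For each core type $\gamma$, define $\xi_\gamma$ by
$$\log\frac{b(\gamma)}{b(\gamma_1)}=\Phi_\gamma+\Pi-W+\xi_\gamma.\tag{7}$$

Suppose that the core has weight at least $1-\delta/2$. The DM then defers in the tags and follows the policy of $\gamma_0$ in the packs. By (1), (2) and the balance of the tags, the increment of $\xi_\gamma$ is the centered contribution of the non-pack categories to the left side of (7).

Over all periods, these centered contributions form a martingale with $O(1)$ jumps and predictable variance $O(s)$. Freedman (1975) shows that a martingale started at zero, with jumps bounded by $c$ and predictable variance at most $V$, reaches absolute value $x$ with probability at most $2\exp(-x^2/(2V+2cx))$. We apply this at dyadic times. It gives a constant $C_1$, independent of $J$, such that
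$$\mathbb P\big(\text{each of these martingales moves by at most }C_1e(s)\text{ from }s_0\text{ to }s,\text{ for all }s\ge s_0\big)\to1\tag{8}$$
as $s_0\to\infty$, uniformly in the belief at $s_0$.

Call $s$ *regular* if the core has weight at least $1-\delta/2$ and $|\xi_\gamma|\le2C_1e(s)$ for every core type. Put $E(s)=5C_1e(s)$. Along regular times, the total weight of the core types with $\Phi_\gamma<\Phi^*-E$ tends to zero. Phase $q$ is *in contention* if $\Phi_q\ge\Phi^*-E$.

Let $V_{q,g}$ be the average of $S_i$ over gate block $(q,g)$, and let $V_q=(V_{q,g})_g$. Let $\Delta$ be the largest of $|S_i-V_{q,g}|$ and $|A_i-\lambda V_{q,g}|$ over all gate blocks $(q,g)$ and their categories $i$. The construction gives
$$\Phi_{(q,\sigma)}=\Phi_{(q,0)}+m_0\sum_{g:\ \sigma_g\ne0}\big(H_{q,g,\sigma_g}-V_{q,g}\big),\qquad H_{q,g,\tau}=\ell_{g\tau}(V_{q-1})+O(\Delta),$$
where $H_{q,g,\tau}$ depends only on the gate blocks of phase $q-1$. Define the *backlog* $B_{q,g}=m_0(\max_{\tau\ne0}H_{q,g,\tau}-V_{q,g})$. Then
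$$\Phi_q=\Phi_{(q,0)}+\sum_g\max\{0,B_{q,g}\}.\tag{9}$$

By Lemma 1, the following hold at all large regular times.

- **(P1)** In some clock block, the DM defers in no category. (Take the block of the heaviest phase.)
- **(P2)** She defers in all clock and gate blocks of a phase that is not in contention.
- **(P3)** If only phase $q$ is in contention, she overrides in its clock block. In gate block $(q,g)$, she overrides if $B_{q,g}>E$ and defers if $B_{q,g}<-E$.

A path of decision rules is *admissible* if it satisfies (P1)–(P3) at all times $s\ge s_0$. The next two lemmas are deterministic statements about such paths. Any finite path with these properties extends to an admissible one, by following the policy of a core type with the highest score.

### D.2. The Clock and the Gates

Phases are read modulo three. We say that $s_k$ *opens round $k$* if, at that time, only phase $k$ is in contention,
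$$\Phi_k-\Phi_{k-1}\le2E,\qquad\text{and}\qquad G_k:=(\Phi_k-\Phi_{k+1})/m\ge\kappa s_k.$$
Here $\kappa>0$ is the minimum over $I$ of $(\varphi_1-\psi_1)/8$, $(\varphi_2-\psi_2)/8$ and $(\lambda\rho_2-1)\psi/2$. We write $e_k=e(G_k)$.

**Lemma 6.** *Let $m$ be large, and let a sufficiently large $s_0$ open round $0$ on an admissible path. Then there are times $s_0<s_0'<s_1<s_1'<\cdots$ such that $s_k$ opens round $k$. Only phase $k$ is in contention during the spell $[s_k,s_k')$, and only phases $k$ and $k+1$ are during the handover $[s_k',s_{k+1})$. Moreover,*
$$\frac{G_k}{2\psi}\le s_k'-s_k\le s_{k+1}-s_k\le\frac{2G_k}{\psi},\qquad s_{k+1}-s_k'=O(e_k),\qquad\lambda\rho_2\le\frac{G_{k+1}}{G_k}\le\lambda^{1.1}.$$
*In particular, $\lambda^{0.4}\le e_{k+1}/e_k\le\lambda^{0.6}$.*

*Proof of Lemma 6.* While only phase $k$ is in contention, the DM overrides in clock block $k$ and defers in the other two. Up to errors of $2C_0$ in the rates, $\Phi_k-\Phi_{k+1}$ thus falls at rate $m\psi$, and $\Phi_k-\Phi_{k-1}$ rises at rate $m\varphi$. Since $E$ grows at a vanishing rate, phase $k-1$ stays out of contention.

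Phase $k+1$ enters contention after a time $G_k/\psi$, and at that point $\Phi_k-\Phi_{k-1}=m\lambda G_k$. Both statements hold up to a relative error that is arbitrarily small when $m$, and then $s_0$, are large.

While phase $k-1$ is out of contention, the block in (P1) is that of phase $k$ or $k+1$. Any departure from deference in either block raises $\Phi_{k+1}-\Phi_k$. This difference therefore rises at a rate of at least $m\min\{\psi_1,\psi_2\}-2C_0$, and it passes from $-E$ to $E$ in time $O(e_k)$. Phase $k-1$ cannot return in so short a time.

Let $s_{k+1}$ be the time at which phase $k$ leaves contention. The displayed bounds follow. Finally,
$$G_{k+1}\ge\lambda\rho_2G_k\ge\kappa s_k+2\kappa G_k/\psi\ge\kappa s_{k+1},$$
so $s_{k+1}$ opens the next round. Q.E.D.

Define $U(k)=V_k(s_{k+1})$ for $k\ge0$, and $U(k)=V_k(s_0)$ for $k=-3,-2,-1$.

**Lemma 7.** *In the setting of Lemma 6, the following hold.*

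*(a) For $s\in[s_k,s_{k+1}]$,*
$$\Phi^*(s)+\Pi(s)=\Phi^*(s_0)+m_0\lambda\sum_qV_{q,o}(s)+O\big(e_k+\Delta(s_0)\big).$$

*(b) For all large $k$, $U$ satisfies (4) with $e_k$ replaced by a fixed multiple of $e_k$ that does not depend on $J$, $p$ or the path. This holds for all $k\ge0$ if $\Delta(s_0)=0$, $s_0$ is large, and the three initial vectors have norm at most a sufficiently small constant times $s_0$.*

*Proof of Lemma 7.* **Step 1.** During spell $k$, the only gate blocks that can change are those of phase $k$. Their inputs $H$ are thus frozen, and $B_{k,g}$ falls by exactly $m_0$ times the growth of $V_{k,g}$.

While $B_{k,g}>E$, each $S_i$ in the block grows at rate $\psi$ and each $A_i$ at rate $\lambda\psi$. This does not change $\Delta$. By (9), it does not change $\Phi^*$ either, because $\Phi_{(k,0)}$ gains what the backlog loses. While $B_{k,g}<-E$, the block does not change at all.

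Since the backlog is monotone, $V_{k,g}$ grows by only $O(e_k)$ in the remaining periods of the spell. The same is then true of each $S_i$ and $A_i$ in the block. During a handover, every variable changes by $O(e_k)$.

Summing over rounds gives $\Delta\le\Delta(s_0)+O(e_k)$ and $\Phi^*=\Phi^*(s_0)+O(e_k)$ up to time $s_{k+1}$. Since $\Pi=m_0\lambda\sum_qV_{q,o}+O(\Delta)$, part (a) follows.

**Step 2.** At the start of spell $k$, we have $V_{k-1}=U(k-1)$ and $V_k=U(k-3)+O(e_k)$. Step 1 gives
$$U(k)\le\max\{U(k-3),\mathcal N(U(k-1))\}+O\big(e_k+\Delta(s_0)\big).\tag{10}$$
Equality holds, up to the same error, unless some backlog exceeds $E$ throughout the spell. In that case, $V_{k,g}$ grows by at least $G_k/2$. This requires
$$\mathcal N_g(U(k-1))\ge G_k/2-O\big(e_k+\Delta(s_0)\big).\tag{11}$$

Since $M$ is nonnegative with spectral radius below $\rho_1$, it has norm at most $\rho_1$ in some weighted maximum norm. Hence (10) implies
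$$\|U(k)\|=O\Big((\lambda\rho_1)^k\big[\max_{j<0}\|U(j)\|+e_0+\Delta(s_0)\big]\Big).$$
On the other hand, $G_k\ge(\lambda\rho_2)^kG_0$ and $G_0\ge\kappa s_0$. Thus (11) fails for all large $k$. Under the additional conditions in (b), it fails for all $k\ge0$. Q.E.D.

### D.3. The Main Result

*Proof of Theorem 2.* **Step 1.** Let $p\in\mathcal P$. Suppose that, with positive probability, the DM does not learn. By Lemma 5(b) and (8), all large times are regular on almost every such path. We first show that the clock starts.

Each clock category contributes $S_i-A_i$ to $\sum_q\Phi_q$. By High prevalence and (P1), the sum of these contributions falls at a rate of at least $8\kappa m$. Hence
$$\tfrac13\sum_q\Phi_q\le-(8\kappa m/3-C_0)s+o(s).$$
The core outweighs $\gamma_1$ and $W=o(s)$, so (7) gives $\Phi^*\ge-C_0s-o(s)$. For $m>3C_0/\kappa$, the lowest phase therefore trails by at least $2\kappa ms$ at all large times.

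Two phases are in contention at arbitrarily late times. Otherwise, a single phase $q$ would remain alone in contention forever, while $\Phi_{q+1}-\Phi_q$ would grow linearly. At such a late time, rotate the labels so that the two phases are $-1$ and $0$. The handover argument in Lemma 6 then gives a large $s_0$ that opens round $0$.

**Step 2.** Lemmas 7(b) and 3(a) give $U_o(k)=O(e_k)$ for large $k$. By Lemma 6, $G_k=O(s_k)$ for $k\ge1$. Lemma 7(a) and (7) thus imply that, for all large $s$,
$$\max_{\gamma\text{ core}}\ \log\frac{b(\gamma)}{b(\gamma_1)}\le C_2e(s)-W(s),$$
where $C_2$ does not depend on $J$, $p$ or the prior.

By the law of the iterated logarithm (Hartman and Wintner 1941), $\limsup_sW(s)/e(s)\ge c_1\sqrt J$ almost surely, where $c_1>0$ is uniform on $I$. Choose $J$ with $c_1\sqrt J>C_2$. Then $\gamma_1$ outweighs every core type at arbitrarily late times, which contradicts Lemma 5(b). This proves part 1.

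**Step 3.** Let $p\in I\setminus\mathcal P$. The belief is a time-homogeneous Markov chain, so we may start the calendar at a large $s_0$. We may also choose the initial values of the auxiliary variables. Let $R=c's_0$ with $c'>0$ small, and take $U^*$ from Lemma 3(b).

In gate block $(k,g)$, for $k=-3,-2,-1$, set $S_i=R\mu^kU_g^*$ and $A_i=\lambda S_i$. Then $\Delta(s_0)=0$. Choose real initial values in the clock blocks so that
$$\Phi_0=0,\qquad\Phi_{-1}=-2E(s_0),\qquad\Phi_1=-\kappa ms_0.$$
Thus $s_0$ opens round $0$. Set $W(s_0)=0$.

Consider any belief for which (7) holds with $|\xi_\gamma|\le c_0$, and for which the log-odds of $\gamma_2$ and $\Gamma$ against each core type are at most $-s_0$. By Lemma 5(a), such a belief is reached with positive probability from every prior.

Intersect the event in (8) with the event that $W$, and the martingale parts of these last log-odds, move by $O_J(e(s))$ from $s_0$ to $s$ for all $s\ge s_0$. By Freedman's inequality again, the probability of this intersection tends to one as $s_0\to\infty$, uniformly over the beliefs considered. We work on it from now on.

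**Step 4.** Suppose that all times before some $s\ge s_0$ are regular, and extend the path admissibly from $s$ on. Let $s\in[s_k,s_{k+1}]$. We have $\sum_qV_{q,o}(s)\ge U_o(k-1)$ and $e(s)=O(e_k)$. Lemmas 7 and 3(b), together with (7), give
$$\max_{\gamma\text{ core}}\ \log\frac{b(\gamma)}{b(\gamma_1)}\ge cR\lambda^{0.7(k-1)}-O_J\big(e(s_0)\lambda^{0.6k}\big)\ge c''s_0\lambda^{0.7k}$$
for some $c''>0$ and all large $s_0$.

At regular times, the packs give the log-odds of $\gamma_2$ and $\Gamma$ against each core type a negative drift proportional to $J$. The other categories contribute a drift of $O(1)$. For large $J$, these log-odds are thus at most $-s+O_J(e(s))$.

Finally, $|\xi_\gamma|\le c_0+C_1e(s)\le2C_1e(s)$. Hence $s$ is regular too, provided that $s_0$ is large. By induction, all times are regular, and the same bounds show that the weights of $\gamma_1$, $\gamma_2$ and $\Gamma$ tend to zero.

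During spell $k$, the weight of phase $k$ therefore tends to one as $k\to\infty$. Consider a category in clock block $0$. The DM's belief that the machine is better there tends to zero along the spells with $k\equiv0\pmod3$, and to one along the others. This proves part 2. The argument used the decision rule only through Lemma 1, so it applies to both tie rules. Q.E.D.

*Proof of Corollary 1.* By Theorem 2, it suffices to exhibit suitable effective $G_\delta$ sets.

For part 1, take a computable decreasing sequence of rationals $r_n$ with an uncomputable limit $p^*$ in the interior of $I$ (Specker 1949). Then $\{p>p^*\}=\bigcup_n\{p>r_n\}$ and $\{p\le p^*\}=\bigcap_n\{p<r_n+2^{-n}\}$.

For part 2, let $\mathcal P_n$ be the complement of the $n$th rational.

For part 3, take a computable sequence of distinct rationals $p_1,p_2,\ldots$ in $I$. Let $\mathcal P_{j,n}$ be $(0,1)$ if program $j$ halts on input $n$, and $(0,1)\setminus\{p_j\}$ otherwise. One algorithm lists these open sets. Their intersection contains $p_j$ exactly when program $j$ halts on all inputs, which is a $\Pi^0_2$-complete property. Conversely, membership of a rational in an effective $G_\delta$ set is a $\Pi^0_2$ property by definition. Q.E.D.
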